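\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\sdet}{sdet}
\newcommand{\E}{\mathbf E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{Noncommuting sine processes in Plancherel representations of the infinite-dimensional unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We take a one-sided Plancherel representation of $U(\infty)$ with a growing parameter, and two subgroups $U(I)$, $U(J)$ such that $I\cap J$, $I\setminus J$ and $J\setminus I$ are all macroscopic. Restriction to either subgroup gives a particle configuration that looks like a discrete sine process near a bulk point. We prove that the two local processes become independent, but that no two of their nonconstant local observables commute in the limit. More precisely, we compute the limit of the trace of every alternating product of four local observables. It is given by an explicit product over particle--hole excitations, and depends on the overlap through a single constant.
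\end{abstract}

\section{Introduction}

A finite trace representation of $U(\infty)$ attaches a random signature to every subgroup $U(I)$, $I\subset\mathbb N$ finite. For nested subgroups these signatures live on one probability space. In the Plancherel case that space is well understood: the local statistics in the bulk are governed by the discrete sine process \cite{Joh,BK}, and the global fluctuations by the Gaussian Free Field \cite{BF}.

When $I$ and $J$ overlap without being nested, functions of the two signatures are noncommuting operators. Borodin and Bufetov \cite{BB1,BB2} asked what becomes of this noncommutativity in the limit. They proved that moments of the height functions converge to correlated Gaussian Free Fields, the same ones that describe submatrices of Wigner matrices \cite{Bor}. That limit is commutative, as in Kuperberg's central limit theorem for tracial states \cite{Kup}. The comparison of large representations with classical random matrices goes back to Biane \cite{Bia}, see also \cite{CNS}. A symmetric group analogue of the correlated fields appears in the recent preprint \cite{Lie} on Gaussian fluctuations of Lie brackets.

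One might expect local statistics to be simpler still. Microscopic windows in two macroscopically different configurations should be independent, and it is then natural to guess that they commute.

We show that the first expectation is correct and the second is wrong. Our main result concerns the one-sided Plancherel character, two arbitrary bulk points, and any proportions of $I\cap J$, $I\setminus J$, $J\setminus I$, provided all three are macroscopic. It gives the exact limit of the trace of $A_1B_1A_2B_2$, where $A_1,A_2$ are local observables for $U(I)$ and $B_1,B_2$ are local observables for $U(J)$. The two sine processes turn out to be neither commuting nor free. For instance, measuring whether one site of the second configuration is occupied tells us nothing about a given site of the first one, and yet it flips that site with a positive limiting probability, which we compute. We do not treat longer alternating products.

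The answer is a matrix element of an operator that is diagonal in the momenta of particles and holes. Formulas of this shape are familiar in physics as eikonal approximations to out-of-time-order correlators \cite{SS}. Our proof rotates one subgroup from a commuting position to the given one and derives a differential equation along the way. It uses loop equations, a standard tool for random matrices \cite{Gui}, and closes them with a Cayley--Hamilton identity for supermatrices in the spirit of \cite{KT}.

Sections \ref{s:pl}--\ref{s:main} contain the definitions and the statement. Sections \ref{s:fer}--\ref{s:end} contain the proof.

\section{One-sided Plancherel representations}\label{s:pl}

Fix $\gamma>0$, let $L\to\infty$, and put $t=\gamma L$. The one-sided Plancherel character is $\chi(g)=\exp(t\Tr(g-1))$. We use the following model for it.

Let $U$ be a finite-dimensional Hilbert space containing all subspaces under consideration. Let $\mathcal M$ be the $*$-algebra of sequences $Y=(Y_m)_{m\ge0}$, where $Y_m\in\End(U^{\otimes m})$ commutes with $S_m$ and $\|Y_m\|$ grows at most exponentially. The formula
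$$
\tau(Y)=e^{-t\dim U}\sum_{m\ge0}\frac{t^m}{m!}\Tr Y_m
$$
defines a faithful tracial state, and we write $\|Y\|_p=\tau(|Y|^p)^{1/p}$. For $\pi(g)=(g^{\otimes m})_{m\ge0}$ we have $\tau(\pi(g))=\chi(g)$. Hence $\tau$ agrees on the universal enveloping algebra with the state $\la\,\cdot\,\ra_\gamma$ of \cite{BB1}.

Let $V\subset U$ have dimension $N$. We identify a bounded function $A$ on Young diagrams with at most $N$ rows with the element of $\mathcal M$ that acts by $A(\lambda)$ on the $\lambda$-isotypic component of $U(V)$. Then $\tau(A)$ is the expectation of $A$ under
\begin{equation}\label{e:meas}
\mathbf P(\lambda)=e^{-tN}\,\frac{t^{|\lambda|}(\Dim_N\lambda)^2}{(N)_\lambda}
=\mathrm{const}\prod_{i<j}(l_i-l_j)^2\prod_{i=1}^N\frac{t^{l_i}}{l_i!}.
\end{equation}
Here $(N)_\lambda$ is the product of $N+\text{content}$ over the boxes of $\lambda$, and the numbers $l_i=\lambda_i+N-i$ are called \emph{particles}. By the Robinson--Schensted--Knuth correspondence, $\lambda_1$ is the length of the longest weakly increasing subsequence of a uniform word of Poisson$(tN)$ length in $N$ letters. Counting such subsequences gives
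\begin{equation}\label{e:tail}
\mathbf P(\lambda_1\ge m)\le 2^{N+m}t^m/m!.
\end{equation}

\section{The discrete sine process}

For $z$ in the upper half-plane $\mathbb H$, put $p_z=|\arg(1-z)|\in(0,\pi)$ and
$$
\eps_z(p)=\bigl||1-z|e^{ip}-1\bigr|^2-|z|^2=2|1-z|(\cos p_z-\cos p),\qquad -\pi<p\le\pi .
$$
Let $P_z$ be the projection in $\ell^2(\mathbb Z)$ onto the Fourier modes with $\eps_z(p)<0$. Its kernel is $\sin(p_z(i-j))/(\pi(i-j))$. The determinantal process with this kernel is the \emph{discrete sine process}; denote its expectation by $\E_z$. A \emph{local observable} is a function of finitely many occupation numbers $n_i\in\{0,1\}$, $i\in\mathbb Z$.

Recall the fermionic description of this process. Let $\psi_i^*,\psi_i$ be the creation and annihilation operators, and let $\Omega$ be the vector in which exactly the range of $P_z$ is filled. The bilinears $\psi_i^*\psi_j$ generate from $\Omega$ a Hilbert space
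$$
\mathcal F_z=\bigoplus_{d\ge0}\mathcal F_z^d .
$$
The summand $\mathcal F^d_z$ consists of the $L^2$ functions of $d$ particle momenta $p_1,\dots,p_d$ and $d$ hole momenta $q_1,\dots,q_d$, where $\eps_z(p_i)>0>\eps_z(q_i)$, that are antisymmetric in each group. Substituting $n_i=\psi_i^*\psi_i$ in a local observable $A$, we get a vector $|A\ra=A\Omega$, and $\la A|A'\ra=\E_z(\bar AA')$. For example, $|n_0\ra-(p_z/\pi)\Omega$ lies in $\mathcal F_z^1$ and has modulus one with respect to $dp\,dq/(2\pi)^2$.

For a function $h$ of the momentum, let $Q(h)$ be the operator of multiplication by $\sum_i h(p_i)-\sum_i h(q_i)$ in $\mathcal F_z$. Note that $Q(\mathrm{const})=0$.

\section{The main result}\label{s:main}

Let finite sets $I,J\subset\mathbb N$ and integers $x_L,y_L$ depend on $L$. Put $N=|I|$, $N'=|J|$, $c=|I\cap J|$. We assume that for some $z,w\in\mathbb H$
\begin{equation}\label{e:regime}
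\begin{gathered}
\frac Nt\to|z|^2,\qquad \frac{x_L}t\to|1-z|^2,\qquad
\frac{N'}t\to|w|^2,\qquad \frac{y_L}t\to|1-w|^2,\\
\frac ct\to\alpha,\qquad 0<\alpha<\min(|z|^2,|w|^2).
\end{gathered}
\end{equation}
Thus $z$ and $w$ are two arbitrary bulk points, written in the complex coordinate of \cite{BB1}.

For a local observable $A$, let $A^I\in\mathcal M$ be obtained by taking $V=\mathbb C^I$ and replacing $n_i$ by the indicator that $x_L+i$ is a particle. Define $B^J$ in the same way from $\mathbb C^J$ and $y_L$. Set
$$
\theta=\frac{\alpha\,(|z|^2-\alpha)(|w|^2-\alpha)}{|\alpha-zw|^2\,|\alpha-z\bar w|^2}.
$$
The two moduli in the denominator are those whose ratio gives the covariance of the correlated fields in \cite{BB1}. Let $\mathcal K$ be the operator in $\mathcal F_z\otimes\mathcal F_w$ that multiplies $\mathcal F_z^d\otimes\mathcal F_w^{d'}$ by
\begin{equation}\label{e:K}
\prod_{i=1}^d\prod_{j=1}^{d'}
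\frac{\bigl(1+\theta\eps_z(p_i)\eps_w(q'_j)\bigr)\bigl(1+\theta\eps_z(q_i)\eps_w(p'_j)\bigr)}
{\bigl(1+\theta\eps_z(p_i)\eps_w(p'_j)\bigr)\bigl(1+\theta\eps_z(q_i)\eps_w(q'_j)\bigr)}.
\end{equation}

\begin{theorem}\label{t:main}
Assume \eqref{e:regime}. For any local observables $A,B,A_1,B_1,A_2,B_2$,
\begin{align}
\lim_{L\to\infty}\tau(A^IB^J)&=\E_zA\cdot\E_wB,\label{e:ind}\\
\lim_{L\to\infty}\tau\bigl(\bar A_1^I\,\bar B_1^J\,A_2^I\,B_2^J\bigr)&=\bigl\la\,|A_1\ra\otimes|B_1\ra,\ \mathcal K\,|A_2\ra\otimes|B_2\ra\,\bigr\ra .\label{e:main}
\end{align}
Each fraction in \eqref{e:K} lies strictly between $0$ and $1$ almost everywhere.
\end{theorem}

\begin{corollary}
Assume \eqref{e:regime}, and let $A,B$ be nonconstant local observables with $\E_zA=\E_wB=0$. Then
$$
0<\lim_{L\to\infty}\bigl\|[A^I,B^J]\bigr\|_2^2<2\,\E_z|A|^2\,\E_w|B|^2 .
$$
For single occupation numbers, $\|[n_0^I,n_0^J]\|_2^2$ converges to
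$$
2\theta\int\frac{(\eps_z(p)-\eps_z(q))(\eps_w(p')-\eps_w(q'))}
{(1+\theta\eps_z(p)\eps_w(p'))(1+\theta\eps_z(q)\eps_w(q'))}\,\frac{dp\,dq\,dp'\,dq'}{(2\pi)^4},
$$
where the integral is over $|q|<p_z<|p|$ and $|q'|<p_w<|p'|$.
\end{corollary}

\begin{proof}
By Theorem \ref{t:main}, the limit equals $2\la v,(1-\mathcal K)v\ra$ with $v=|A\ra\otimes|B\ra$. The vector $v$ is supported on $d,d'\ge1$. It is nonzero because every finite pattern has positive probability under the sine process. The integral is the case $d=d'=1$.
\end{proof}

The lower bound would be attained by commuting variables, and the upper bound by free ones. If one measures $n_0^I$, then $n_0^J$, and then $n_0^I$ again, the first and third outcomes differ with probability $2\|[n_0^I,n_0^J]\|_2^2$.

In the proof we write $\nu=|z|^2$, $\nu'=|w|^2$, $R=|1-z|$, and $\zeta=Re^{ip}-1$. Constants may depend on $z,w,\alpha$. Every statement about the first subgroup has a counterpart for the second.

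\section{Free fermions and local states}\label{s:fer}

For $Y\in\mathcal M$, define $\Delta Y\in\mathcal M\otimes\End U$ by $(\Delta Y)_m=Y_{m+1}$, and put $\nabla Y=\Delta Y-Y\otimes1$. The entries $\nabla_{ij}$ are commuting operators on $\mathcal M$, and $(\nabla_{ij}Y)^*=\nabla_{ji}(Y^*)$. The elements $e(a)=e^{-t\Tr a}\pi(1+a)$ span a dense subspace of $L^2(\mathcal M,\tau)$ and satisfy
$$
\nabla_{ij}e(a)=a_{ij}e(a),\qquad \tau\bigl(e(a)^*e(a')\bigr)=e^{t\Tr a^*a'} .
$$
So $L^2(\mathcal M,\tau)$ is a bosonic Fock space with annihilation operators $\sqrt t\,\nabla_{ij}$. In particular,
\begin{equation}\label{e:fock}
\nabla_{ij}^*e(a)=\frac1t\frac{\partial e(a)}{\partial a_{ij}},\qquad
\tau(YY')=\sum_{l\ge0}\frac{t^l}{l!}\Tr\bigl(\tau(\nabla^{\otimes l}Y)\,\tau(\nabla^{\otimes l}Y')\bigr).
\end{equation}

In the rest of this section $U=V=\mathbb C^I$. Identify a function $A(\lambda)$ with the vector $\sum_\lambda A(\lambda)\sqrt{\mathbf P(\lambda)}\,\delta_{l_1}\wedge\dots\wedge\delta_{l_N}$. Realize $\delta_l$ as the orthonormal basis $e^{-t/2-\sqrt t s}(s+\sqrt t)^l/\sqrt{l!}$ of the Bargmann space in one variable $s$. By Weyl's formula and \eqref{e:meas}, our vector is then a constant times the product of the invariant function $Z\mapsto\tau(Ae(Z/\sqrt t))$ and the Vandermonde determinant of the eigenvalues of $Z$. Put $u=t^{-1/2}\partial_s$, so that
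$$
u\,\delta_l=\sqrt{l/t}\;\delta_{l-1}-\delta_l .
$$
The function $A=1$ corresponds to the vector $\Omega_L$ in which the spectral projection $P_L=\mathbf 1(u^*u<N/t)$ is filled. The Schur function $s_\mu(Z)$ corresponds to an excitation of $\Omega_L$ with as many particle--hole pairs as $\mu$ has diagonal boxes.

Write $d\Gamma$ for second quantization, normalized to annihilate $\Omega_L$. Since $\Tr\nabla^j$ is adjoint to multiplication by $t^{-j/2}\Tr Z^j$, we have
\begin{equation}\label{e:F1}
\Tr\nabla^j=d\Gamma(u^j).
\end{equation}
The operator
$$
C_j=\sum\nabla^*_{k_1i_1}\cdots\nabla^*_{k_ji_j}\nabla_{k_1i_2}\nabla_{k_2i_3}\cdots\nabla_{k_ji_1}
$$
multiplies $s_\mu$ by $t^{-j}p_j^\#(\mu)$, where $p^\#_j(\mu)$ is $|\mu|(|\mu|-1)\cdots(|\mu|-j+1)$ times the normalized character of a $j$-cycle. By \cite{KO}, $p_j^\#$ equals the $j$th supersymmetric power sum of the modified Frobenius coordinates, plus a polynomial of weighted degree less than $j$ in such sums. Hence
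\begin{equation}\label{e:F2}
C_j=H_j+t^{-1}\cdot(\text{polynomial in }H_1,\dots,H_{j-1}),\qquad H_j=d\Gamma\bigl((u^*u-N/t)^j\bigr),
\end{equation}
with bounded coefficients. The number operator of the Fock space is $\mathcal N=tC_1=tH_1$.

Let $\mathcal O$ be a fixed polynomial of degree at most $d$ in the bilinears $\psi_i^*\psi_j$. Translate it by $x_L$ and apply it to $\Omega_L$. We call the resulting function $A(\lambda)$ a \emph{local state of rank at most $d$}, and we call $|A\ra=\mathcal O\Omega\in\mathcal F_z$ its \emph{limit vector}. Local observables are local states. A state of rank at most $d$ lies in the closed span of the $s_\mu$ with at most $d$ diagonal boxes. The limit vectors of such states are dense in $\mathcal F_z^0\oplus\dots\oplus\mathcal F_z^d$.

After translation by $x_L$, the entries of $u$ converge to those of the Fourier multiplier $\zeta$. So $u^*u-N/t\to\eps_z$ in the strong resolvent sense, and $P_L\to P_z$ strongly; this is the method of \cite{BO}. By Wick's formula, $\tau(A^*A')\to\la A|A'\ra$ for local states.

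The operators \eqref{e:F1} and $H_j$ act on local states by commutation with $\mathcal O$. Therefore $\Tr\nabla^j$ and $C_j$ send a local state to a combination of finitely many fixed local states with convergent coefficients. On limit vectors they act as $Q(\zeta^j)$ and $Q(\eps_z^j)$.

\begin{lemma}\label{l:mult}
A local state is a linear combination, with bounded coefficients, of finitely many functions $A=\prod_i\varphi(l_i-x_L)$. Here $\varphi:\mathbb Z\to\mathbb R\setminus\{0\}$ is independent of $L$, and for large arguments it agrees with a rational function equal to $1$ at infinity. Each such $A$ has $\|A\|_p=O(1)$ for all $p<\infty$.
\end{lemma}

\begin{proof}
The operator $\mathcal O$ rearranges the particles in a fixed window. By \eqref{e:meas}, the corresponding ratio of values of $\sqrt{\mathbf P}$ is a bounded constant times a product of values of a rational function at the particles outside the window. The indicator of a pattern in the window is a combination of products $\prod_i s_i^{n_i}$ with $s_i\in\{1,2\}$. This gives the first claim.

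Let $\Lambda=\sum_{l_i\ne x_L}(l_i-x_L)^{-1}$. Since $\log|\varphi(y)|=s/y+O(y^{-2})$ for some real $s$, we have $|A|\le Ce^{s\Lambda}$. The particles form a determinantal process with kernel $P_L$, so the inequality $\det(1+T)\le e^{\Tr T}$ gives $\E e^{s\Lambda}\le C_se^{s\E\Lambda}$. The states given by $\mathcal O=\psi_0^*\psi_{\pm1}$ are bounded by $Ce^{\mp\Lambda}$, and their $L^2$ norms have positive limits. Hence $\E\Lambda=O(1)$, and the second claim follows.
\end{proof}

\section{Loop correlators}

Let $V=\mathbb C^I$. For $0\le r\le1$, let $V'$ be spanned by the basis vectors $e_j$, $j\in J\setminus I$, and by $\sqrt r\,e_i+\sqrt{1-r}\,e_i'$, $i\in I\cap J$, where the $e_i'$ are new orthonormal vectors. Then $V'\perp V$ for $r=0$, and $V'=\mathbb C^J$ for $r=1$. The orthogonal projection $\xi:V'\to V$ has $c$ nonzero singular values, all equal to $\sqrt r$. All estimates below are uniform in $r$.

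Take elements $Y_1,\dots,Y_s\in\mathcal M$, and attach to each a matrix variable, called its \emph{letter}. Given a polynomial $f$ in the entries of the letters, replace the $(i,j)$ entry of the $k$th letter by $\nabla_{ij}$ acting on $Y_k$. Then multiply the $s$ factors in order and apply $\tau$. Denote the result by $\la f\ra$.

Unless stated otherwise, the elements are local states $A_1,B_1,A_2,B_2$ on $V,V',V,V'$, with letters $a_1,b_1,a_2,b_2$. Thus $\la1\ra=\tau(A_1B_1A_2B_2)$. Put $g_k=1+a_k$ and $h_k=1+b_k$.

A \emph{loop} is the trace of a nonempty word in the letters, and a \emph{monomial} is a product of loops. A loop is \emph{mixed} if it contains both an $a$ and a $b$. The \emph{order} of a monomial is the number of maximal cyclic runs of $a$'s in its mixed loops. Let $\mathcal T$ be the algebra of polynomials in the unmixed loops.

A finitely supported function $A(\lambda)$ is the integral of $\pi(g)$ over $U(V)$ against a class function. For four such functions we get
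\begin{equation}\label{e:int}
\la f\ra=\int f\cdot\chi(g_1h_1g_2h_2)\,d\varrho ,
\end{equation}
where $\varrho$ is a product of four conjugation-invariant complex measures on $U(V)$ and $U(V')$. Each identity that we derive from \eqref{e:int} extends to local states by truncation and dominated convergence at fixed $L$.

In \eqref{e:int}, the $a$'s act in $V$ and the $b$'s act in $V'$. They are joined by $\xi$ and $\xi^*$, and a monomial of order $n$ contains $n$ factors of each kind. For a word $\mathfrak a$ in the $a$'s and a word $\mathfrak b$ in the $b$'s, let $\mathfrak a\otimes\mathfrak b$ be the operator $\eta\mapsto\mathfrak a\eta\mathfrak b$ on $\mathrm{Hom}(V',V)$. Its trace is $\Tr\mathfrak a\Tr\mathfrak b$. Expanding the product gives
\begin{equation}\label{e:exp}
\frac{\chi(g_1h_1g_2h_2)}{\chi(g_1)\chi(h_1)\chi(g_2)\chi(h_2)}=\exp t\bigl(\Tr a_1a_2+\Tr b_1b_2+W_1+W_2\bigr),
\end{equation}
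where $W_1=\Tr(\xi^*S\xi)$ has order $1$, $W_2=\Tr a_1b_1a_2b_2$ has order $2$, and
$$
S=(a_1+a_2)\otimes(b_1+b_2)+a_2a_1\otimes b_1+a_1a_2\otimes b_2+a_1\otimes b_1b_2+a_2\otimes b_2b_1 .
$$

We will also need \emph{marked} letters. Let $E_{ij}$ be the generators of $\mathfrak{gl}(V)$, let $e_{ij}$ be the matrix units, and put $\Xi=\sum E_{ij}\otimes e_{ji}$ and $x_0=x_L-N+1$. Marking one occurrence of the letter of $A$ means that we use $(\Xi-x_0)\nabla A$ for it instead of $\nabla A$, and apply the other occurrences afterwards.

\section{A priori estimates}

We begin with a single subspace.

\begin{lemma}\label{l:one}
Let $A_1,\dots,A_s$ be local states on $V$, and let $f$ be a monomial of degree $p$ in their letters.

\emph{(a)} For fixed $f$ we have $\la f\ra=O((\log t)^p)$. This remains true if each state has at most one marked letter.

\emph{(b)} If $s=2$ and $p\le t$, then $|\la f\ra|\le C_0C^p$. Here $C_0$ depends only on the states, and $C$ only on their ranks.
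\end{lemma}

\begin{proof}
We may take $U=V$.

(a) By Lemma \ref{l:mult}, we may assume that the states are products $\prod_i\varphi(l_i-x_L)$. Consider $\mathcal M\otimes\End(V^{\otimes m})$. Let $\Xi_\beta$ be the sum of the transpositions of the $\beta$th auxiliary factor with all preceding tensor factors, so that $\Xi_1=\Xi$. These are Jucys--Murphy elements, and their joint eigenvalues are the contents of the boxes successively added to $\lambda$, see \cite{OV}. For $s_\beta=(\beta,\beta+1)$ and a function $F$ of $\Xi_1,\dots,\Xi_m$,
\begin{equation}\label{e:hecke}
s_\beta F=F^{s_\beta}s_\beta+\frac{F-F^{s_\beta}}{\Xi_{\beta+1}-\Xi_\beta}.
\end{equation}

We have $\Delta A=A\cdot(1+h(\Xi_1-x_0))$ with $h(y)=\varphi(y+1)/\varphi(y)-1$. Both $h(y)$ and $yh(y)$ equal $\mathrm{const}/(y+i)$ plus a summable sequence. So on $\mathbb Z$ they are integrals of resolvents $(\omega-y)^{-1}$, $|\Im\omega|=1$, against finite measures. To see this, apply Cauchy's formula to the translates of $e^{-y^2}\sin(\pi y)/(\pi y)$.

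Call an operator on $m$ auxiliary factors \emph{$k$-regular} if it is an integral, of bounded total mass, of terms $F\sigma$. Here $\sigma\in S_m$, and $F$ is a product of boundedly many such resolvents in which each of the last $k$ variables occurs. The divided difference in \eqref{e:hecke} turns a product of resolvents into a sum of such products containing both $\Xi_\beta$ and $\Xi_{\beta+1}$. In particular, an $m$-regular operator can equally be written with $\sigma$ on the left.

Now insert a new first auxiliary factor. We have $\Delta F=F(\Xi_2,\dots,\Xi_{m+1})$ and $1\otimes F=s_1\cdots s_mFs_m\cdots s_1$. Move $s_m,\dots,s_1$ through $F$ using \eqref{e:hecke}. If $\Xi_\beta$ occurs in $F$, then $\Xi_{\beta+1}$ occurs in every resulting term. One of the terms is $\Delta F$. If all variables occur in $F$, then all $m+1$ variables occur in each of the other terms.

Consequently, $1\otimes Y$ is $k$-regular when $Y$ is, and $\nabla(AY)$ is $A$ times an $(m+1)$-regular operator when $Y$ is $m$-regular. By induction, $1\otimes\dots\otimes1\otimes\nabla^{\otimes k}A$ is $A$ times a $k$-regular operator, with or without a mark.

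Place the letters of $A_1,\dots,A_s$ in consecutive blocks of $p$ auxiliary factors and multiply. We find that $\la f\ra$ is an integral, of bounded mass, of terms $(\tau\otimes\Tr)(A_1\cdots A_sF\sigma)$ in which $F$ contains all $p$ variables. At $\lambda$, the partial trace of $F\sigma$ is bounded by
$$
\sum_{\mathbf c=(c_1,\dots,c_p)}d_{\mathbf c}(\lambda)\prod_{\beta=1}^p|\omega_\beta-c_\beta|^{-1},\qquad |\Im\omega_\beta|=1 .
$$
Here $d_{\mathbf c}(\lambda)=\Dim_N\lambda'/\Dim_N\lambda$ if boxes of contents $c_1,\dots,c_p$ can be added to $\lambda$ in turn to give a diagram $\lambda'$, and $d_{\mathbf c}(\lambda)=0$ otherwise. By \eqref{e:meas},
$$
\E\,d_{\mathbf c}^2\le\mathbf P\bigl(\lambda_1>\max_\beta c_\beta\bigr)\prod_\beta\frac{N+c_\beta}t .
$$
Apply the Cauchy--Schwarz inequality and Lemma \ref{l:mult}. The contents between $-N$ and a large multiple of $t$ contribute $O((\log t)^p)$, and the others are negligible by \eqref{e:tail}.

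(b) First apply the one-letter loops $\Tr a_k^j$ to $A_k$, and call the result $A_k'$. The operators $\Tr\nabla^j$ and $\mathcal N/t$ act by commutation with $\mathcal O$. They apply $u^j$, $u^{*j}$ or $u^*u$ to one of the at most $2d$ one-particle vectors in each term of $\mathcal O$. These vectors stay supported within distance $O(t)$ of $x_L$, where $u$ and $u^*$ are bounded. Hence $\|((N+\mathcal N)/t)^{j/2}A_k'\|_2\le C_0C^p$ for $j\le p$.

Cut the remaining loops into runs of $a_1$ and runs of $a_2$, and apply the Cauchy--Schwarz inequality to the indices at the cuts. It remains to bound sums of the form $\sum\|(\nabla^{j_1})_{i_1k_1}\cdots(\nabla^{j_m})_{i_mk_m}A'\|_2^2$. This is done by iterating
$$
\sum_{i,k}\|\nabla_{ik}Y\|_2^2=\frac{\la Y,\mathcal NY\ra}t,\qquad
\sum_i\Bigl\|\sum_j\nabla_{ij}Y_j\Bigr\|_2^2\le\sum_j\frac{\la Y_j,(N+\mathcal N)Y_j\ra}t .
$$
The second relation follows by computing the norm of the adjoint map from the canonical commutation relations.
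\end{proof}

Next we couple the two subspaces. Let $T\in\End(V^{\otimes n})$ and $T'\in\End(V'^{\otimes n})$ commute with $U(V)$ and $U(V')$ respectively. By Schur--Weyl duality they are given by matrices $T_\mu,T'_\mu$ in the irreducible $S_n$-modules, and
\begin{equation}\label{e:SW}
\Tr(TT')=r^n\sum_{|\mu|=n}\Dim_c\mu\;\tr(T_\mu T'_\mu).
\end{equation}
The Cauchy--Schwarz inequality gives two bounds, with constants $\rho<1$ and $C$:
\begin{align}
|\Tr TT'|&\le r^n\rho^{\min(n,t)}\,\|T\|_{HS}\|T'\|_{HS},\label{e:b1}\\
|\Tr TT'|&\le(Cr/t)^n\,n!\,\max_{\sigma\in S_n}|\Tr T\sigma|\,\max_{\sigma\in S_n}|\Tr T'\sigma|\qquad(n\le\sqrt t).\label{e:b2}
\end{align}
For \eqref{e:b1}, the coefficient to be estimated is $(c)_\mu/\sqrt{(N)_\mu(N')_\mu}$. Each box contributes a factor at most $1$. Each box of content at most $t$ contributes at most $\rho$, by \eqref{e:regime}, and there are at least $\min(n,t)$ such boxes. For \eqref{e:b2}, use
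$$
\sum_\sigma|\Tr T\sigma|^2=\sum_\mu\frac{n!\,(\Dim_N\mu)^2}{\dim\mu}\|T_\mu\|^2_{HS};
$$
the coefficient is then $(c)_\mu/((N)_\mu(N')_\mu)\le(C/t)^n$.

\begin{lemma}\label{l:weak}
There is $\delta\in(0,1)$, depending only on the ranks of the four states, such that every monomial $f$ of order $n$ satisfies
$$
\la f\ra=O\bigl(r^{n/2}\,t^{-\delta n+o(1)}\bigr).
$$
For $n=0$, one letter may be marked.
\end{lemma}

\begin{proof}
First consider the non-alternating sequence $A^*,A,B,B^*$ and a monomial of order $m$ in its letters. The correlator equals $(\tau\otimes\Tr)(YY')$. Here $Y\in\mathcal M\otimes\End(V^{\otimes m})$ is $U(V)$-invariant and is built from $A^*,A$, their unmixed loops, the $m$ runs of their letters, and a permutation. The element $Y'$ is built likewise from $B,B^*$. By \eqref{e:fock},
\begin{equation}\label{e:TO}
(\tau\otimes\Tr)(YY')=\sum_{l\ge0}\frac{t^l}{l!}\Tr(T_lT'_l),\qquad T_l=\tau(\nabla^{\otimes l}Y),\quad T'_l=\tau(\nabla^{\otimes l}Y').
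\end{equation}
Applying $\nabla$ to a product of two elements with letters $a,a'$ inserts $a+a'+aa'$. So $\Tr T_l\sigma$ is a sum of $3^l$ correlators covered by Lemma \ref{l:one}(b). By \eqref{e:b2}, for $l=O(\log t)$ the $l$th term is $O(r^mt^{-m}C_*^l)$, where $C_*\ge2$ depends only on the ranks.

Put $l_0=m\log t/(2\log C_*)$. The terms with $l<l_0$ sum to $O(r^mt^{-m/2})$. By \eqref{e:b1} and \eqref{e:fock}, the others sum to at most $r^m\rho^{l_0}\|Y\|_2\|Y'\|_2$. The squared norm $\|Y\|_2^2=(\tau\otimes\Tr)(Y^*Y)$ is a correlator of four local states on $V$, so it is $t^{o(1)}$ by Lemma \ref{l:one}(a). Thus \eqref{e:TO} is $O(r^mt^{-2\delta m+o(1)})$ for a suitable $\delta$. When $m=0$, only part (a) was used, so marks are allowed.

Now return to the alternating sequence. The loops of $f$ have $2n$ junctions between an $a$ and a $b$. Since $\tau$ is a trace, we may group the factors as $(A_1B_1)(A_2B_2)$ or as $(B_1A_2)(B_2A_1)$. Each junction is internal to a group for exactly one of these groupings. Choose a grouping with at least $n$ internal junctions.

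Cut the loops wherever letters of different groups meet, and apply the Cauchy--Schwarz inequality to $\tau$ and to the indices at the cuts. If a group has $m$ internal junctions, its squared norm is a non-alternating correlator of order $m$. The bound just proved gives the claim.
\end{proof}

\section{Unmixed loops}

For a momentum $p$, put $X=\eps_z(p)=|\zeta|^2-\nu$ and
\begin{equation}\label{e:model}
\hat a_1=\begin{pmatrix}\bar\zeta&\sqrt X\\0&0\end{pmatrix},\qquad
\hat a_2=\begin{pmatrix}0&0\\ \sqrt X&\zeta\end{pmatrix},\qquad M=\hat a_1+\hat a_2 ,
\end{equation}
with either choice of the square root. Then $\det M=\nu$. The matrix $\hat g_1\hat g_2-1$ has eigenvalues $-z$ and $-\bar z$ for every $p$. Define $\hat b_1,\hat b_2,M'$ in the same way from $w$ and a momentum $p'$.

Send the loop $\Tr\mathfrak a$ to $Q(\tr\hat{\mathfrak a})\otimes1$, and the loop $\Tr\mathfrak b$ to $1\otimes Q(\tr\hat{\mathfrak b})$. This defines a homomorphism $f\mapsto\hat f$ from $\mathcal T$ to multiplication operators in $\mathcal F_z\otimes\mathcal F_w$. Put
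$$
v_1=|A_1^*\ra\otimes|B_1^*\ra,\qquad v_2=|A_2\ra\otimes|B_2\ra .
$$
Until the end of the proof, limits are taken along a fixed free ultrafilter on a sequence $L\to\infty$.

\begin{proposition}\label{p:unmixed}
Formula \eqref{e:ind} holds. For every $r$ there is a multiplication operator $\mathcal K_r$ in $\mathcal F_z\otimes\mathcal F_w$, with $\|\mathcal K_r\|\le1$ and $\mathcal K_0=1$, such that for all local states and all $f\in\mathcal T$
$$
\la f\ra=O(1),\qquad\lim\la f\ra=\la v_1,\mathcal K_r\hat fv_2\ra .
$$
\end{proposition}

\begin{proof}
\emph{Step 1: two relations.} Write $f\equiv0$ if $\la ff'\ra=o(1)$ for every $f'\in\mathcal T$. Let $\Psi$ be a word in $a_1,a_2$. We claim that
\begin{align}
\Tr([a_1,a_2]\Psi)&\equiv\tfrac Nt\bigl(\mathbf 1_{\Psi\text{ begins with }a_2}-\mathbf 1_{\Psi\text{ ends with }a_2}\bigr)\Tr\Psi,\label{e:G}\\
\Tr\bigl(\Psi(g_2g_1-\tfrac{x_0}t)a_2\bigr)&\equiv-\tfrac Nt\,\mathbf 1_{\Psi\text{ ends with }a_2}\Tr\Psi .\label{e:L}
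\end{align}
The word is nonempty in \eqref{e:G} and may be empty in \eqref{e:L}. Since $\tau$ is a trace, the same relations hold with the indices $1$ and $2$ exchanged.

Let $\mathcal D_{ij}$ be the vector field given by $\mathcal D_{ij}a_2=[e_{ij},a_2]$. By conjugation invariance, $\sum_{i,j}\mathcal D_{ij}(\Psi_{ij}f'\chi)$ integrates to zero in \eqref{e:int}. Differentiating $\chi$ gives $t\Tr([a_2,a_1]\Psi)$ plus $t$ times mixed loops. Differentiating $\Psi$ gives
$$
\sum_{\Psi=\Psi'a_2\Psi''}\bigl(\Tr\Psi'\,\Tr(a_2\Psi'')-\Tr(\Psi'a_2)\,\Tr\Psi''\bigr),
$$
where the empty word has trace $N$. Differentiating $f'$ merges two loops. Dividing by $t$ and applying Lemma \ref{l:weak}, we get \eqref{e:G}.

Next consider $\la\Tr(\Psi a_2)f'\ra$ with the displayed $a_2$ marked. It is $t^{o(1)}$ by Lemma \ref{l:weak}. It also equals the integral of
$$
\sum_{i,j,k}(a_2)_{ik}\,\mathcal D'_{ij}(\Psi_{kj}f'\chi)-x_0\Tr(\Psi a_2)f'\chi,\qquad \mathcal D'_{ij}g_2=e_{ij}g_2 .
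$$
Differentiating $\chi$ gives $t\Tr(\Psi g_2g_1a_2)$ plus $t$ times mixed loops. Differentiating $\Psi$ gives $\sum\Tr(\Psi'a_2)\Tr(g_2\Psi'')$, with traces over $V$. Dividing by $t$, we get \eqref{e:L}.

The map $f\mapsto\hat f$ respects the limits of both relations, in which $N/t$ and $x_0/t$ become $\nu$ and $R^2-\nu$. This follows from $Q(\mathrm{const})=0$ and the identities
$$
M[\hat a_1,\hat a_2]=\nu\sqrt X\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
M(\hat g_2\hat g_1-R^2+\nu)\binom01=-\nu\binom01 .
$$

\emph{Step 2: reduction.} Take a loop of length at least $3$ containing both $a_1$ and $a_2$. By \eqref{e:G}, its letters can be reordered modulo shorter loops so that it ends with $a_2a_1a_2$ or $a_1a_2a_1$. By \eqref{e:L}, it is then equivalent to a combination of shorter loops. So every $f\in\mathcal T$ reduces to a polynomial in $\Tr a_1^j$, $\Tr a_2^j$, $\Tr a_1a_2$ and their analogues for $b$.

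Inserting $\Tr a_k^j$ replaces $A_k$ by $(\Tr\nabla^j)A_k$. Further, the exponent in \eqref{e:exp} is linear in $a_2$. So by \eqref{e:fock} and Lemma \ref{l:weak},
\begin{equation}\label{e:cas}
\tau\bigl(A_1B_1(C_jA_2)B_2\bigr)=\bigl\la\Tr\bigl((h_2g_1h_1-1)a_2\bigr)^j\bigr\ra=\bigl\la\Tr(a_1a_2)^j\bigr\ra+o(1).
\end{equation}
For $j=1$ the same holds in the presence of any $f'\in\mathcal T$, because the derivative of $f'$ carries a factor $1/t$.

Thus, up to $o(1)$, $\la f\ra$ is a combination with convergent coefficients of traces of products of four local states. It is bounded by Lemma \ref{l:mult} and H\"older's inequality. At $r=0$ these traces factor, and Section \ref{s:fer} gives $\la f\ra\to\la v_1,\hat fv_2\ra$.

\emph{Step 3: independence.} Use \eqref{e:TO} with $m=0$, $Y=A^*A'$ and $Y'=B'B^*$, for any local states. By \eqref{e:b1} and Lemma \ref{l:mult}, the tails of the series are uniformly small. For fixed $l\ge1$, $\Tr T_l\sigma$ is the correlator of a product of traces $\Tr(g_1g_2-1)^j$ on one subspace. It tends to zero by Step 2, because $\hat g_1\hat g_2-1$ has constant eigenvalues. By \eqref{e:b2}, only the term $l=0$ survives:
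$$
\tau(A^*A'B'B^*)\to\la A|A'\ra\la B|B'\ra .
$$
This contains \eqref{e:ind}. It also shows that $\|\sum_iA_iB_i\|_2\to\|\sum_i|A_i\ra\otimes|B_i\ra\|$ for finite sums. By the Cauchy--Schwarz inequality, $\lim\la1\ra=\la v_1,\mathcal K_rv_2\ra$ for a contraction $\mathcal K_r$.

\emph{Step 4: conservation of momenta.} Formula \eqref{e:cas} also holds with $C_j$ acting on $A_1$. Hence $\mathcal K_r$ commutes with every $Q(\eps_z^j)$.

Take \eqref{e:L} with empty $\Psi$. It expresses $\Tr a_1a_2^2$ through $\Tr a_2$, $\Tr a_2^2$ and $\Tr a_1a_2$, all of which act on $A_2$. With $\Psi=a_1$, it expresses $\Tr a_1^2a_2$ through $\Tr a_1a_2^2$, $\Tr a_1a_2$ and $\Tr(a_1a_2)^2$. Since $\tr\hat a_1^2\hat a_2=\eps_z\bar\zeta$, we obtain
$$
\lim\la\Tr a_1^2a_2\ra=\la v_1,\mathcal K_rQ(\eps_z\bar\zeta)v_2\ra .
$$
The relation with empty $\Psi$ and exchanged indices lets the same loop act on $A_1$, which gives $\la v_1,Q(\eps_z\bar\zeta)\mathcal K_rv_2\ra$. As $\Re\zeta$ is affine in $\eps_z$, it follows that $\mathcal K_r$ commutes with $Q(\eps_z\sin p)$.

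The values of the $Q(\eps_z^j)$ determine the number of pairs and the momenta up to sign. The value of $Q(\eps_z\sin p)$ then determines the signs almost everywhere. The same applies to $\mathcal F_w$. These operators therefore generate the maximal abelian algebra of multiplication operators, and $\mathcal K_r$ belongs to it. In particular it commutes with the operators from Step 2, and the formula for $\lim\la f\ra$ follows.
\end{proof}

\section{Mixed loops}

Put
$$
\kappa=r\kappa_L,\qquad \kappa_L=\frac{tc}{NN'}\to\kappa_*=\frac{\alpha}{\nu\nu'} .
$$
We write $\mathcal R_n$ for a sum, with bounded coefficients, of a fixed finite list of terms $t^{-i}r^j\la f\ra$. Here $i,j\ge0$ are integers, and $f$ is a monomial whose order $m$ satisfies $i+m\ge n$ and $j+m\ge1$. Let $\partial_{ik}=\partial/\partial\xi_{ik}$ and $\bar\partial_{ik}=\partial/\partial\bar\xi_{ik}$.

\begin{lemma}\label{l:loop}
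Let $\Tr(\Psi\xi)f'$ be a monomial of order $n\ge1$ with one factor $\xi$ singled out. Then
$$
\bigl\la\Tr\bigl(\Psi\,(1-\kappa S)\xi\bigr)f'\bigr\ra=\frac\kappa t\Bigl\la\sum_{i,k}\bar\partial_{ik}(\Psi_{ki}f')\Bigr\ra+\mathcal R_{n+1}.
$$
The unmixed loops of $f'$ remain as factors in every term.
\end{lemma}

\begin{proof}
By conjugation invariance in \eqref{e:int}, we may multiply $\xi$ on both sides by independent Haar unitary matrices and average. Formula \eqref{e:SW} is equivalent to the Weingarten formula (cf.\ \cite{CS})
$$
\E\prod_{s=1}^m\xi_{i_sk_s}\bar\xi_{i'_sk'_s}=\sum_{\sigma,\sigma'\in S_m}\mathsf w_m(\sigma^{-1}\sigma')\prod_s\delta_{i_s,i'_{\sigma(s)}}\delta_{k_s,k'_{\sigma'(s)}} .
$$
Here $\mathsf w_m$ is the central element of $\mathbb C[S_m]$ with eigenvalues $r^m(c)_\mu/((N)_\mu(N')_\mu)$, understood as $0$ when $\mu$ has more than $c$ rows. The element $\mathsf j=\sum_{s<m}(s,m)$ acts in Young's basis by the content of the last box. Hence
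$$
(N+\mathsf j)(N'+\mathsf j)\,\mathsf w_m=r\,(c+\mathsf j)\,\mathsf w_{m-1}.
$$
For an entire function $\Phi(\xi,\bar\xi)$, with summation over $j,l,j',l'$, this reads
\begin{multline*}
\E\bigl(NN'\xi_{ik}+(N+N')\xi_{jk}\xi_{il}\partial_{jl}+\xi_{ik}\xi_{jl}\partial_{jl}+\xi_{jk}\xi_{j'l}\xi_{il'}\partial_{jl}\partial_{j'l'}\bigr)\Phi\\
=r\,\E\bigl(c\,\bar\partial_{ik}+\bar\xi_{jl}\bar\partial_{il}\bar\partial_{jk}\bigr)\Phi .
\end{multline*}
Take $\Phi=\Psi_{ki}f'e^{t(W_1+W_2)}$, sum over $i,k$, and divide by $NN'$. Since $\bar\partial_{ik}W_1=(S\xi)_{ik}$, the first terms on the two sides give the displayed terms of the lemma. They also give a term of order $n+1$, coming from $W_2$.

All these operations only reconnect nonempty runs of letters, so they create no factors $N$ or $N'$. Assign the weight $i+m$ to $t^{-i}$ times a monomial of order $m$. Bringing down $tW_1$ or $tW_2$ from the exponent does not decrease the weight. Counting the explicit powers of $t$, $\xi$ and $\bar\xi$ now shows that every remaining term has weight at least $n+1$ and $i\ge0$. The terms on the left have positive order, and those on the right carry the factor $r$.
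\end{proof}

To use this equation we must invert $1-\kappa S$. Let $\hat S(p,p')$ be the operator on $2\times2$ matrices obtained by substituting \eqref{e:model} into $S$.

\begin{lemma}\label{l:det}
With $X=\eps_z(p)$ and $Y=\eps_w(p')$,
\begin{equation}\label{e:det}
\det(1-\kappa\hat S)=|1-\kappa zw|^2|1-\kappa z\bar w|^2+\kappa(1-\kappa\nu)(1-\kappa\nu')XY .
\end{equation}
This is positive for all $\kappa\in[0,\kappa_*]$, except possibly when both $p,p'\in\{0,\pi\}$.
\end{lemma}

\begin{proof}
Define $G\eta=M\eta M'$ and
$$
\mathsf n\eta=\eta_{11}(\sqrt Y e_{12}+\sqrt Xe_{21})+\eta_{22}(\sqrt Xe_{12}+\sqrt Ye_{21}).
$$
Then $\mathsf n^2=0$, and $\hat S(\eta M')=((1+\mathsf n)G\eta)M'$. So $\hat S$ is conjugate to $(1+\mathsf n)G$. With $m=\tr M$ and $m'=\tr M'$, direct computation gives
\begin{gather*}
\tr G=mm',\qquad\tr\mathsf nG=mY+m'X,\qquad\tr G^2=(m^2-2\nu)(m'^2-2\nu'),\\
\tr\mathsf nG^2=(m^2-2\nu)m'Y+(m'^2-2\nu')mX,\\
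\tr(\mathsf nG\mathsf nG)=(mY+m'X)^2-2(Y-X)(\nu Y-\nu'X),\\
\det\hat S=(\nu\nu')^2,\qquad\tr\hat S^{-1}=\tr\hat S/(\nu\nu').
\end{gather*}
Put $T=m+X=-2\Re z$ and $T'=m'+Y=-2\Re w$. The elementary symmetric functions of the eigenvalues of $\hat S$ are then
\begin{gather*}
e_1=TT'-XY,\qquad e_2=\nu T'^2+\nu'T^2-2\nu\nu'-(\nu+\nu')XY,\\
e_3=\nu\nu'e_1,\qquad e_4=(\nu\nu')^2 .
\end{gather*}
This proves \eqref{e:det}.

For $\kappa\in[0,\kappa_*]$, the first term of \eqref{e:det} is positive and the coefficient of $XY$ is nonnegative. The minimum of $XY$ is negative and is attained only when $p,p'\in\{0,\pi\}$. At such points $\zeta$ and its counterpart $\zeta'$ are real, $\nu=\zeta^2-X$, and $\nu'=\zeta'^2-Y$. The determinant becomes
$$
\bigl(1-\kappa(2\zeta\zeta'+\zeta Y+\zeta'X)+\kappa^2\nu\nu'\bigr)^2-\kappa^2XY(2+\zeta+\zeta')^2,
$$
which is nonnegative when $XY<0$. Since \eqref{e:det} is affine in $XY$, positivity follows.
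\end{proof}

Given particle and hole momenta in both systems, let $\hat S$ now denote the direct sum of these blocks over all pairs of momenta, one from each system. Call a block even if it comes from two particles or two holes, and odd otherwise. Then $f\mapsto\hat f$ sends the trace of $\mathfrak a\otimes\mathfrak b$ to the corresponding supertrace.

\begin{lemma}\label{l:CH}
Fix $d,d'\ge1$. There exist $D\in\mathcal T[\kappa]$ and a $\mathcal T[\kappa]$-linear combination $S^\sharp$ of $1$ and of operators $\mathfrak a\otimes\mathfrak b$ with the following properties.

\emph{(a)} Suppose $A_1,A_2$ have rank at most $d$, and $B_1,B_2$ have rank at most $d'$. Then $\la f\ra=0$ for every $f$ in the ideal generated by the entries of $S^\sharp(1-\kappa S)-D$.

\emph{(b)} We have $\hat D=0$ on $\mathcal F_z^e\otimes\mathcal F_w^{e'}$ whenever $e\le d$, $e'\le d'$ and $(e,e')\ne(d,d')$.

\emph{(c)} Put $E=\Tr(SS^\sharp)\in\mathcal T[\kappa]$. For almost all momenta in $\mathcal F_z^d\otimes\mathcal F_w^{d'}$, and all $\kappa\in[0,\kappa_*]$,
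$$
\hat D>0,\qquad\hat E/\hat D=-\partial_\kappa\log\sdet(1-\kappa\hat S).
$$
\end{lemma}

\begin{proof}
We use the following facts from \cite{BR}. The $S_n$-module $(\mathbb C^{k|k})^{\otimes n}$ contains exactly the diagrams with at most $k$ diagonal boxes. Under the specialization of power sums $\mathsf p_j=\sum_{i\le k}(x_i^j-y_i^j)$, the Schur functions of all other diagrams vanish. The Schur function of the $k\times k$ square becomes $\prod_{i,j}(x_i-y_j)$.

Constant coefficient differential operators of isotypic type $\mu$ annihilate $s_{\mu'}(Z)$ unless $\mu\subset\mu'$. So, under permutations of its row indices, $\nabla^{\otimes j}A_1$ involves only diagrams with at most $d$ diagonal boxes. The same holds for $A_2$. By the first fact, any tensor product of letters $a_1,a_2$ applied to $A_1\otimes A_2$ involves only diagrams with at most $2d$ diagonal boxes. The same holds for the column indices of the $b$'s, with $2d'$. Kronecker products of such diagrams have at most $k=8dd'$ diagonal boxes.

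Let $\Sigma$ be a linear combination of operators $\mathfrak a\otimes\mathfrak b$ with nonempty words. Let $\Pi$ be the $(k+1)\times(k+1)$ square, and let $e_\Pi$ be its central idempotent. Apply the last paragraph to the first letters of the words $\mathfrak a$ and the last letters of the words $\mathfrak b$. It shows that all entries of $e_\Pi\Sigma^{\otimes|\Pi|}$ annihilate $A_1\otimes B_1\otimes A_2\otimes B_2$. Taking the trace over all factors but one, we see that so do the entries of
\begin{equation}\label{e:CH}
\sum_{j=1}^{2k+1}c_j\Sigma^j,\qquad c_j=j\,\frac{\partial s_\Pi}{\partial\mathsf p_j}\Big|_{\mathsf p_i=\Tr\Sigma^i}\in\mathcal T .
\end{equation}
Each $c_j$ is a combination of Schur functions of $\Pi$ with a rim hook removed. All these diagrams contain the $k\times k$ square, so $\hat c_j=0$ on the summands listed in (b).

On $\mathcal F^d_z\otimes\mathcal F^{d'}_w$, let $x_1,\dots,x_k$ and $y_1,\dots,y_k$ be the even and odd eigenvalues of $\hat\Sigma$. Differentiating the identity $s_\Pi=0$ in $x_i$ and $y_i$ shows that they are roots of $\sum_j\hat c_js^{j-1}$. The leading coefficient is, up to sign, the Schur function of the $k\times k$ square. Hence
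\begin{equation}\label{e:fact}
\sum_j\hat c_js^{j-1}=\pm\prod_{i,j}(x_i-y_j)\prod_i(s-x_i)(s-y_i).
\end{equation}
In particular, \eqref{e:CH} also vanishes for $\hat\Sigma$.

The choice $\Sigma=\kappa S$ is not enough, because even and odd eigenvalues can coincide identically; this happens when $z=w$. For an integer $e$, define $\Sigma_e$ by
$$
1-\Sigma_e=\bigl(1-e\,[a_1,a_2]^2\otimes[b_1,b_2]^2\bigr)(1-\kappa S).
$$
Let $D_e=\sum_jc_j$, computed for $\Sigma_e$. Modulo \eqref{e:CH}, we have $D_e=\sum_jc_j(1-\Sigma_e^j)$, and the last sum has the form $S_e^\sharp(1-\kappa S)$. Put
$$
D=\sum_{e=0}^{k^2+2k}D_e^2,\qquad S^\sharp=\sum_{e=0}^{k^2+2k}D_eS_e^\sharp .
$$
Then (a) and (b) hold, and $\hat S^\sharp(1-\kappa\hat S)=\hat D$.

Since $[\hat a_1,\hat a_2]^2=-\nu X$, on each block $1-\hat\Sigma_e=(1-e\nu\nu'XY)(1-\kappa\hat S)$. By Lemma \ref{l:det}, $\hat D_e$ is real, and for almost all momenta $1-\kappa\hat S$ is invertible for all $\kappa\in[0,\kappa_*]$. Moreover, $XY>0$ on even blocks and $XY<0$ on odd ones. So at $s=1$, each of the $k^2+2k$ factors in \eqref{e:fact} is an affine function of $e$ that is not identically zero. Therefore some $\hat D_e$ is nonzero, and $\hat D>0$. The formula for $\hat E$ follows from $\hat S^\sharp=\hat D(1-\kappa\hat S)^{-1}$.
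\end{proof}

We can now improve Lemma \ref{l:weak}, at the price of a power of $D$.

\begin{lemma}\label{l:strong}
For every monomial $f$ of order $n\ge1$ there is an integer $s$ such that
$$
\la D^sff'\ra=O\bigl(r^{1/2}t^{-n+o(1)}\bigr)
$$
for all $f'\in\mathcal T$ and all states whose ranks are as in Lemma \ref{l:CH}.
\end{lemma}

\begin{proof}
Take a monomial of order $m\ge1$ and write one of its mixed loops as $\Tr(\Psi\xi)$. Inside a correlator, $D\Tr(\Psi\xi)$ can be replaced by $\Tr(\Psi S^\sharp(1-\kappa S)\xi)$. By Lemma \ref{l:loop}, the result is $r/t$ times terms of order $m-1$, plus $\mathcal R_{m+1}$. So one factor $D$ turns a term into terms that have either larger weight, or the same weight and smaller order.

After finitely many such steps, each term either has weight at least $n/\delta$, or has order $0$ and a factor $rt^{-i}$ with $i\ge n$. Lemma \ref{l:weak} bounds the terms of both kinds.
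\end{proof}

\section{Proof of the main theorem}\label{s:end}

Proposition \ref{p:unmixed} gave \eqref{e:ind}. Taking $A_1=A_2=1$ or $B_1=B_2=1$ shows that $\mathcal K_r=1$ when $d=0$ or $d'=0$. Fix $d,d'\ge1$, and take states whose ranks are as in Lemma \ref{l:CH}.

The matrix $\xi$ is proportional to $\sqrt r$. So by \eqref{e:int} and \eqref{e:exp}, for $f\in\mathcal T$,
$$
r\frac d{dr}\la f\ra=t\,\la(W_1+2W_2)f\ra .
$$
Inside a correlator, $DW_1=\Tr(\xi^*SS^\sharp(1-\kappa S)\xi)$. Apply Lemma \ref{l:loop} to this expression; its first term is $(\kappa/t)E$. Then apply Lemma \ref{l:strong} to $W_2$ and to the terms of positive order in the remainder $\mathcal R_2$. The terms of order zero in $\mathcal R_2$ are $O(rt^{-2})$. For a sufficiently large $s$, independent of $f$ and of the states, we get
$$
t\,\bigl\la(W_1+2W_2)D^{s+1}f\bigr\ra=\kappa\,\la D^sEf\ra+O\bigl(r^{1/2}t^{-1/2}\bigr).
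$$
Consequently, for every $f\in\mathcal T[\kappa]$,
\begin{equation}\label{e:ode}
\frac d{dr}\la D^{s+1}f\ra=\kappa_L\bigl\la\partial_\kappa(D^{s+1}f)+D^sEf\bigr\ra+O\bigl((rt)^{-1/2}\bigr).
\end{equation}

The correlator on the right is bounded by Proposition \ref{p:unmixed}. So for each $f$, the functions $r\mapsto\la D^{s+1}f\ra$ are equicontinuous on $[0,1]$, and they converge uniformly along the ultrafilter. Now take $f=D$. The correlators on both sides of \eqref{e:ode} are then of this form, so we may integrate in $r$ and pass to the limit.

By Lemma \ref{l:CH}(b), only the components of $v_1,v_2$ in $\mathcal F_z^d\otimes\mathcal F_w^{d'}$ contribute, and these components span a dense subspace. Evaluate $\hat D$ and $\hat E$ at $\kappa=r\kappa_*$, and put $\Phi_r=\mathcal K_r\hat D^{s+2}$. We obtain, in the weak sense,
$$
\Phi_r=\Phi_0+\kappa_*\int_0^r\Phi_{r'}\,\frac{(s+2)\,\partial_\kappa\hat D+\hat E}{\hat D}\,dr' .
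$$
All operators here are multiplications by bounded functions. Consider the set of momenta where $\hat D\ge1/n$ for all $\kappa\in[0,\kappa_*]$. On it the equation has a unique bounded solution, by Gronwall's argument in $L^\infty$. By Lemma \ref{l:CH}(c), these sets exhaust almost all momenta as $n\to\infty$, and the solution with $\mathcal K_0=1$ is
$$
\mathcal K_r=\sdet(1-r\kappa_*\hat S)^{-1}.
$$

It remains to insert \eqref{e:det} with $\kappa=\kappa_*$. There are equally many even and odd blocks, so we may divide each determinant by the first term of \eqref{e:det}. The quotient is $1+\theta XY$, because
$$
\frac{\kappa_*(1-\kappa_*\nu)(1-\kappa_*\nu')}{|1-\kappa_*zw|^2\,|1-\kappa_*z\bar w|^2}
=\frac{\alpha(\nu-\alpha)(\nu'-\alpha)}{|\alpha-zw|^2\,|\alpha-z\bar w|^2}=\theta .
$$
Thus $\mathcal K_1=\mathcal K$. The limit does not depend on the ultrafilter, which proves \eqref{e:main}.

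Finally, each fraction in \eqref{e:K} is positive almost everywhere by Lemma \ref{l:det}. Its denominator exceeds its numerator by
$$
\theta\,\bigl(\eps_z(p_i)-\eps_z(q_i)\bigr)\bigl(\eps_w(p_j')-\eps_w(q_j')\bigr)>0 .
$$
This completes the proof of Theorem \ref{t:main}. \qed

\end{document}
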